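\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand\RR{\mathbb R}
\newcommand\EE{\mathbb E}
\newcommand\bA{\mathbf A}
\newcommand\bB{\mathbf B}
\newcommand\bK{\mathbf K}
\newcommand\bW{\mathbf W}
\newcommand\sP{\mathcal P}
\newcommand\sM{\mathcal M}
\newcommand\sN{\mathcal N}
\newcommand\sO{\mathcal O}
\newcommand\sV{\mathcal V}
\newcommand\one{\mathbf 1}
\newcommand\op{\mathrm{op}}
\newcommand\inj{\mathrm{inj}}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\err{err}

\title[The Worst-Case Threshold for Exact Recovery]{The Worst-Case Threshold for Exact Recovery of $k$ Equal Communities in Gaussian Graph and Hypergraph Models}
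\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $n$ vertices be divided into $k$ communities of equal size, where $2\le k\le n/\log^3n$, and fix $s\ge2$. For each ordered $s$-tuple of vertices we observe a known weight function of its communities plus independent standard Gaussian noise. We determine, up to a factor $1+o(1)$, the least separation between communities that makes exact recovery of the partition possible for every weight function. It equals the local threshold $8\log n$ up to $k\sim\sqrt{2n\log n}$ for $s=2$, up to $k\sim\sqrt{2n}$ for $s=3$, up to $k\sim\sqrt n$ for $s=4$, and up to $k=n^{2/s+o(1)}$ for $s\ge5$, and no further. When $k$ exceeds $\sqrt n$ by a power of $n$, it is asymptotic to $4k\sqrt{(\log n)/n}$ for $s=2$ and to $4(s-2)(k^2/n)\log k$ for $s\ge3$.
\end{abstract}

\maketitle

\section{Introduction}

In many networks the interaction within a group of vertices is determined, up to noise, by the communities of those vertices. Exact recovery asks for the partition into communities with no vertex misplaced. With boundedly many communities the answer is usually local: the partition can be found once every vertex could be classified given the communities of all the others; see \cite{AS,ZT}.

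This paper concerns the Gaussian hypergraph model of Li \cite{Li}, which extends the two-community model of \cite{KBG} to $k$ communities and a general known weight function $\phi$. The relevant parameter is the separation $\Delta(\phi)$, essentially the least squared change of the signal caused by moving one vertex. Li proves exact recovery when the separation exceeds $8\log(nk)$, under further assumptions, one of which concerns all assignments far from the truth. The converse in \cite{Li}, at $8\log n$, comes from moving one vertex or exchanging two, and covers $k=n^{o(1)}$. We ask how far this can be improved. If no further assumption is made, how large must $\Delta(\phi)$ be for the partition to be recoverable whatever $\phi$ is?

We answer this with the sharp constant for equal communities, equal noise intensities, hyperedges of one fixed size $s$, and all $k\le n/\log^3n$. The condition $\Delta(\phi)\ge(8+\epsilon)\log n$ alone suffices for polynomially many communities, and we locate the point at which it stops being sufficient. For $k=n^\gamma$ with $1/2<\gamma<1$, the separation required is a power of $n$. The reason is that $\phi$ describes \emph{labelled} communities. Even if almost all communities have been found, using $\phi$ requires matching them with their labels. There are $k!$ matchings, and the difference between two communities can be hidden in a pattern too weak to single one out.

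We mention the closest earlier work. Growing numbers of planted clusters, for particular weight functions, were treated up to constants in \cite{CX}. For one hidden community, a sharp threshold combining a local and a global condition appears in \cite{HWX}. Block models with \emph{unknown} block means are studied in \cite{WZ,HLWZ,EGV}; in particular, for matrices, separation $1+k/\sqrt n$ suffices up to logarithmic factors \cite{EGV}. Sharp thresholds for mixtures with unknown centers are known for two components \cite{Nd} and for at most logarithmically many \cite{CY}. Our formula for graphs has the same shape as theirs, although here every parameter is known. Our hypergraph example uses the detection threshold for unlabelled correlated graphs of Wu, Xu and Yu \cite{WXY}.

Section \ref{main} defines the model and states the results. Section \ref{rough} shows that all but a few vertices can be placed correctly. Sections \ref{tests} and \ref{many} remove the remaining errors. Section \ref{ex} constructs the weight functions that attain the threshold. Appendix \ref{app} contains three lemmas on Gaussian vectors.

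\section{Backgrounds and Main Results}\label{main}

\subsection{Hypergraphs}

Fix $s\ge2$. Throughout, $n\to\infty$ and
\begin{equation}\label{range}
n=km,\qquad k\ge2,\qquad m\ge\log^3n .
\end{equation}
Let $\Omega$ be the set of assignments $x:[n]\to[k]$ with $|x^{-1}(a)|=m$ for every label $a\in[k]$. Let $\sP(x)$ be the unlabelled partition $\{x^{-1}(a):a\in[k]\}$. Given a weight function $\phi:[k]^s\to\RR$, which may depend on $n$ and need not be symmetric, put
\[
(\bA_x)_{v_1,\dots,v_s}=\phi(x(v_1),\dots,x(v_s)),\qquad L(x,y)=\|\bA_x-\bA_y\|^2 .
\]
Norms without a subscript are Euclidean. If $y\in\Omega$ is the true assignment, we observe
\[
\bK_y=\bA_y+\bW,
\]
where $\bW$ has $n^s$ independent standard Gaussian entries. Estimators may use $\phi$. Adding a constant to $\phi$ changes nothing, so one may require $\phi\ge0$ as in \cite{Li}. The separation, as in \cite[Section 4.3]{Li}, is
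\begin{equation}\label{sep}
\Delta(\phi)=m^{s-1}\min_{a\ne b}\sum_{j=1}^s\sum_{c\in[k]^{s-1}}\big(\phi(c^{j,a})-\phi(c^{j,b})\big)^2,
\end{equation}
where $c^{j,a}$ is $c$ with $a$ inserted in position $j$.

Let $\tilde y$ be a sample from the posterior for the uniform prior, so that $\Pr(\tilde y=x\mid\bK_y)$ is proportional to $\exp(-\|\bK_y-\bA_x\|^2/2)$. By symmetry, $\Pr(\sP(\tilde y)\ne\sP(y))$ is the same for all $y\in\Omega$. It is at most twice the error probability of any estimator under the uniform prior, since $1-\sum p_i^2\le2(1-\max p_i)$ for a probability vector $(p_i)$.

\subsection{The threshold}

For $s\ge3$ define
\begin{equation}\label{ds}
\Delta^*=\max\Big\{8\log n,\quad 4s\log k,\quad 8\log m+4(s-2)\frac km\log k\Big\},
\end{equation}
and for $s=2$ define
\begin{equation}\label{d2}
\Delta^*=\max\{8\log n,\ \Delta_2\},\qquad \Delta_2=2\log n+2\sqrt{\log^2n+\frac{4k}m\log n}.
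\end{equation}
Here $\Delta_2$ is the positive solution of $\Delta_2^2/(\Delta_2+4k/m)=4\log n$.

\begin{theorem}\label{upper}
Assume \eqref{range} and fix $\epsilon\in(0,1)$. If $\Delta(\phi)\ge(1+\epsilon)\Delta^*$, then for every $y\in\Omega$
\[
\lim_{n\to\infty}\Pr(\sP(\tilde y)=\sP(y))=1 .
\]
\end{theorem}

Theorem \ref{upper} is proved in Sections \ref{rough}--\ref{many}.

\begin{theorem}\label{lower}
Assume \eqref{range} and fix $\epsilon\in(0,1)$. There are weight functions with $\Delta(\phi)\ge(1-\epsilon)\Delta^*$ such that, for $y$ uniform on $\Omega$, every estimator equals $\sP(y)$ with probability tending to $0$.
\end{theorem}

Theorem \ref{lower} is proved in Section \ref{ex}. Comparing the terms in \eqref{ds} and \eqref{d2} gives the exact range of the local threshold.

\begin{corollary}
Assume \eqref{range}. The condition $\Delta(\phi)\ge(8+\epsilon)\log n$ makes exact recovery of the partition possible for every $\phi$ and every fixed $\epsilon>0$ if and only if
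\[
k\le\begin{cases}(1+o(1))\sqrt{2n\log n}&\text{for }s=2,\\ (1+o(1))\sqrt{2n}&\text{for }s=3,\\ (1+o(1))\sqrt n&\text{for }s=4,\\ n^{2/s+o(1)}&\text{for }s\ge5.\end{cases}
\]
\end{corollary}

The global assumption in \cite[Assumption 2.2 and (2.10)]{Li} is restrictive when $k$ grows. It requires $L(x,y)>8n\log k$ for some $x$ obtained by exchanging at most $n/k^2+1$ pairs of vertices between the two closest communities. Changing one index position at a time shows that $L(x,y)\le2s(n/k^2+1)\Delta(\phi)$. So that assumption forces $\Delta(\phi)\ge\frac2s\min\{k^2,n\}\log k$.

In \cite{Li} the labels are recovered too, up to symmetries of $\phi$. No condition on $\Delta(\phi)$ alone can give this, since $\phi$ may be arbitrarily close to a symmetric function. Once $\sP(y)$ is known, however, a union bound recovers the labels if every relabelling $x$ of $y$ with $\bA_x\neq\bA_y$ has $L(x,y)\ge8\log k!+\omega(1)$. We make no claim about the maximum likelihood assignment or about running time.

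\section{Community Detection up to a Small Error}\label{rough}

From now on $y$ is uniform on $\Omega$ and $n$ is large. The letters $c,C$ denote positive constants independent of $n$. The constants implied in $O(\eta)$ and $O(\sqrt\eta)$ are also independent of the small parameter $\eta$. We use Gaussian concentration for Lipschitz functions and standard norm bounds for Gaussian matrices and tensors without comment; see \cite{BLM,Ve}.

Put $\psi=m^{s/2}\phi\in(\RR^k)^{\otimes s}$. Let $U_x$ be the $n\times k$ matrix with orthonormal columns $\one_{x^{-1}(a)}/\sqrt m$, and let $\Pi_x=U_xU_x^{\mathsf T}$. Then $\bA_x=U_x^{\otimes s}\psi$. For $h\in(\RR^k)^{\otimes s}$, let $\mu_a(h)\in\RR^{sk^{s-1}}$ be $m^{-1/2}$ times the concatenation of the $s$ slices of $h$ in which one index equals $a$. Write $\mu_a=\mu_a(\psi)$. For a $k\times k$ matrix $M$, let $M^\oplus$ be the sum over $j\in[s]$ of $M$ acting on the $j$th factor. Then
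\begin{equation}\label{gram}
\Delta(\phi)=\min_{a\ne b}\|\mu_a-\mu_b\|^2,\qquad \langle h,M^\oplus h\rangle=m\sum_{a,b}M_{ab}\langle\mu_a(h),\mu_b(h)\rangle .
\end{equation}
In particular $\sum_a\|\mu_a(h)\|^2=s\|h\|^2/m$.

For $x,y\in\Omega$ let
\[
P=U_y^{\mathsf T}U_x,\qquad Q=PP^{\mathsf T},\qquad \tau_a=1-Q_{aa},\qquad \tau=\sum_a\tau_a=\tfrac12\|\Pi_x-\Pi_y\|^2 .
\]
Both $P$ and $Q$ are doubly stochastic, and $0\preceq Q\preceq I$. Let $d=d(x,y)$ be the least Hamming distance from $y$ to a relabelling of $x$. Call $x$ \emph{aligned} if it attains this distance. In that case $d=\sum_ad_a$, where $d_a=m(1-P_{aa})$.

\begin{lemma}\label{geo}
The following hold for all $x,y\in\Omega$ and all integers $N\ge1$.
\begin{enumerate}
\item $d\le m\tau$. If $1-p$ is an entry in row $a$ of $P$, then $2p(1-p)\le\tau_a\le2p$.
\item $1-(Q^N)_{aa}\ge\max\{\tau_a,\ N\tau_a(1-\tau_a)^N\}$.
\item $\langle\psi,(I-Q^N)^\oplus\psi\rangle\ge\frac12m\Delta(\phi)\tr(I-Q^N)$.
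\item $L(x,y)\ge\frac1sm\Delta(\phi)\sum_a\max\{\tau_a,\ \frac s2\tau_a(1-\tau_a)^s\}\ge d\,\Delta(\phi)/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Writing one factor $P$ as an average of permutation matrices gives $k-\tau=\langle P,P\rangle\le k-d/m$. Also $(1-p)^2\le Q_{aa}\le(1-p)^2+p^2$.

(2) The first bound follows from $Q^N\preceq Q$. The Markov chain with matrix $Q$ leaves $a$ with probability $\tau_a$, and enters $a$ from $b\ne a$ with probability $Q_{ab}\le\tau_a$. Hence, started at $a$, it leaves at a given step and stays away until time $N$ with probability at least $\tau_a(1-\tau_a)^{N-1}$.

(3) By \eqref{gram} the left side is $\frac m2\sum_{a,b}(Q^N)_{ab}\|\mu_a-\mu_b\|^2$.

(4) Let $Q'=P^{\mathsf T}P$. The singular value decomposition of $P$ gives
\[
L(x,y)=2\langle\psi,(I-P^{\otimes s})\psi\rangle\ge\langle\psi,(I-(Q^{1/2})^{\otimes s})\psi\rangle+\langle\psi,(I-(Q'^{1/2})^{\otimes s})\psi\rangle .
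\]
For $q_j\in[0,1]$, the inequality of arithmetic and geometric means gives $\prod_jq_j^{1/2}\le\frac1{2s}\sum_j(q_j^{\lfloor s/2\rfloor}+q_j^{\lceil s/2\rceil})$. Therefore
\[
I-(Q^{1/2})^{\otimes s}\succeq\tfrac1{2s}\big[(I-Q^{\lfloor s/2\rfloor})^\oplus+(I-Q^{\lceil s/2\rceil})^\oplus\big].
\]
This inequality and (3) also hold for $Q'$, which has the same spectrum as $Q$. Now apply (3), (2) and (1).
\end{proof}

For a set $S$ of $m$ vertices put $\tau(S)=1-\sum_a(|S\cap y^{-1}(a)|/m)^2$. Given $\delta\in(0,1)$ and an aligned $x$, call a label $a$ \emph{light} if $d_a\le\delta m$ and \emph{heavy} otherwise. Let $d^\circ$ be the sum of $d_a$ over light labels. There are at most $d/(\delta m)$ heavy labels. A vertex $v$ is \emph{moved} if $x(v)\ne y(v)$.

\begin{lemma}\label{count}
Fix $y$.
\begin{enumerate}
\item At most $n^d$ aligned $x$ have a given value of $d$.
\item $\sum_{|S|=m}k^{-m\tau(S)}\le k(2e)^m$.
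\item Suppose $\delta m\ge\log k$, and fix $d$ and $d^\circ$. The set of moved vertices and the family $(x^{-1}(a))_{a\ \mathrm{light}}$ together take at most $n^{d^\circ}(2e^3/\delta)^d$ values. Each value comes from at most $(1+d/(\delta m))^d$ aligned $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose the moved vertices and permute their labels.

(2) If $i$ vertices of $S$ lie outside the community that $S$ meets most, then $i\le m\tau(S)$. So the sum is at most $k2^m\sum_i\binom nik^{-i}\le k2^me^m$.

(3) There are at most $(k+1)^{d/(\delta m)}\le e^{2d}$ choices of the heavy labels, and at most $\binom n{d^\circ}$ choices of the moved vertices in light communities. The heavy communities contain at most $d/\delta$ vertices, so there are at most $(e/\delta)^d$ choices of the other moved vertices. The $d^\circ$ vacancies in light communities can be filled in at most $d^\circ!\,2^d$ ways. Each remaining moved vertex receives a heavy label.
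\end{proof}

The next proof compares an arbitrary $\phi$ with one explicit model. It uses the fact that contracting the possible signals increases the conditional entropy. This is an entropic Kneser--Poulsen inequality \cite{AL}, which we derive from the formula of \cite{GSV}.

\begin{lemma}\label{global}
If $\Delta(\phi)\ge(1+\epsilon)\max\{8\log n,4s\log k\}$, then
\[
\EE L(\tilde y,y)\le C(k\log k+m\log n).
\]
\end{lemma}

\begin{proof}
Let $\Delta_0=(1+\epsilon/2)\max\{8\log n,4s\log k\}$ and $\lambda^2=m\Delta_0/(2s)$. With $u_a$ the columns of $U_x$ and $N$ a large constant, define
\[
\bB_x=\lambda\Big(\sum_au_a^{\otimes2},\ \sqrt{\tfrac{s-2}N}\sum_au_a^{\otimes N}\Big).
\]
This depends only on $\sP(x)$, and
\begin{equation}\label{L0}
L_0(x,y):=\|\bB_x-\bB_y\|^2=\frac{m\Delta_0}s\sum_a\Big[\tau_a+\frac{s-2}N\Big(1-\sum_bP_{ab}^N\Big)\Big].
\end{equation}
Let $1-p=\max_bP_{ab}$. Then $p\le\tau_a$, so $2p(1-\tau_a)\le\tau_a$. The bracket is at most $\tau_a+(s-2)\min\{1/N,p\}$. It is thus at most $(1+sN^{-1/2})\tau_a$ if $\tau_a\ge N^{-1/2}$, and at most $\frac s2\tau_a/(1-N^{-1/2})$ otherwise. By Lemma \ref{geo}(4), for large $N$ there is a constant $t_0<1$ such that $L_0\le t_0L$ for all pairs.

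Let $H(t,u)$ be the conditional entropy of $y$ given $\sqrt t\bA_y+\bW$ and $\sqrt u\bB_y+\bW'$, where $\bW'$ is independent standard noise. Let $x$ be a posterior sample given these observations. The derivative of mutual information in the signal-to-noise ratio is half the minimum mean square error \cite{GSV}, so
\[
\partial_tH=-\tfrac14\EE L(x,y),\qquad \partial_uH=-\tfrac14\EE L_0(x,y).
\]
Hence $H$ does not increase along the segment from $(0,1)$ to $(t_0,0)$. Since the minimum mean square error is nonincreasing in $t$,
\[
\tfrac14(1-t_0)\,\EE L(\tilde y,y)\le H(t_0,0)\le H(0,1).
\]
We shall find from $\bB_y+\bW'$ a partition with $d<m$, except with probability $O(n^{-2})$. Fano's inequality and Lemma \ref{count}(1) then give $H(0,1)\le\log k!+m\log n+O(1)$, which proves the lemma.

Choose a small constant $\delta$, and then a constant $\zeta$ much smaller than $\delta$. The first component of the observation is a matrix. For an $m$-set $S$, the sum of its entries over $S\times S$, divided by $m$, is Gaussian with mean $\lambda(1-\tau(S))$ and variance $1$. Accept $S$ if this number is at least $(1-\zeta)\lambda$. Except with probability $O(n^{-2})$, all true communities are accepted, and the noise summed over $S'\times S'$ is at most $2\sqrt m|S'|$ for each of the at most $k2^m$ subsets $S'$ of a true community.

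On this event, pairs inside true communities contribute noise at most $2\sqrt m\le\zeta\lambda$ to the score of any $S$. The noise from the other pairs has variance $\tau(S)$. As $\lambda^2/2\ge(1+\epsilon/2)m\log k$, a given $S$ with $\tau(S)\ge\delta$ is accepted on this event with probability at most
\[
\exp\big(-\tfrac12\lambda^2(\tau(S)-4\zeta)\big)\le k^{-m\tau(S)}e^{-c\lambda^2}.
\]
Since $\lambda^2\ge cm\log n$, Lemma \ref{count}(2) shows that no such $S$ is accepted, except with probability $O(n^{-2})$.

Now take the least squares estimate among partitions all of whose blocks are accepted. An aligned $x$ with such a partition has $d_a\le\delta m$ for all $a$. Using $1-(1-p)^N-p^N\ge Np(1-p)^{N-1}$ in \eqref{L0}, we get
\[
L_0(x,y)\ge(1-\delta)^Nd\Delta_0\ge8(1+\epsilon/4)d\log n .
\]
This $x$ beats $y$ with probability at most $e^{-L_0(x,y)/8}$. Summing over $d\ge m$ with Lemma \ref{count}(1) gives $O(n^{-2})$.
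\end{proof}

\section{Community Detection by Pairwise Tests}\label{tests}

In this section and the next, $\Delta:=(1+\epsilon)\Delta^*\le\Delta(\phi)$. By passing to subsequences, it suffices to prove Theorem \ref{upper} in three cases:
\begin{enumerate}
\item[(I)] $\Delta=O(\log n)$;
\item[(II)] $\Delta/\log n\to\infty$ and $s\ge3$;
\item[(III)] $\Delta/\log n\to\infty$ and $s=2$.
\end{enumerate}
This section treats (I) and (II). In case (I) we have $k=O(m\log n)$, so $m\ge n^{1/2-o(1)}$. Define
\[
\Theta=4(s-2)\frac km\log k\quad(s\ge3),\qquad \Theta=\frac{4k\Delta}{m\Delta+4k}\quad(s=2).
\]
This is the part of the separation that may be lost by not knowing the labels. In cases (I) and (II),
\begin{equation}\label{slack}
\Delta\ge8\log n+c\Delta,\qquad \Delta-\Theta\ge8\log m+c\Delta .
\end{equation}
For $s\ge3$ this is immediate. For $s=2$, use $\Theta\le4$ if $k<m$, and $\Delta-\Theta=\Delta^2/(\Delta+4k/m)\ge4(1+\epsilon)\log n$ if $k\ge m$.

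Let $D$ be a large constant if $s\ge3$, and let $D=\log^2n$ if $s=2$. By Lemmas \ref{global} and \ref{geo}(4), $\Pr(d(\tilde y,y)>Dm)$ is at most $C/D$ for $s\ge3$, with $C$ independent of $D$. For $s=2$ it is $o(1)$.

Fix a reference assignment $y$, and one aligned representative $x$ of each other partition. Let $\sO$ be the set of the at most $k!$ tensors obtained from $m^{s/2}\phi$ by permuting labels. In this section $\psi$ denotes an unknown uniform element of $\sO$; Lemma \ref{geo} applies to every element. Given that the true partition is $\sP(x)$, the observation obeys the hypothesis
\[
H_x:\qquad \bK=U_x^{\otimes s}\psi+\bW .
\]
Let $p_x$ be its density and put $\err(x)=\int\min\{p_x,p_y\}$. This is at most the sum of the two error probabilities of any randomized test of $H_y$ against $H_x$. Under $H_y$, the posterior sample has partition $\sP(x)$ with probability at most $\int p_yp_x/(p_x+p_y)\le\err(x)$. It therefore suffices to prove
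\begin{equation}\label{goal}
\sum_{x:\,0<d\le Dm}\err(x)\to0 .
\end{equation}

A \emph{copy of precision $t$} of a vector is that vector plus $t^{-1/2}$ times standard Gaussian noise. One copy can be split into independent copies with the same total precision; see Lemma \ref{basic}(1).

\subsection{Estimating the weights}

\begin{lemma}\label{train}
Let $s\ge3$ and let $\eta>0$ be a small constant. From a copy of $\psi$ of precision $1-2\eta$ one can compute $\hat\psi$ such that, except with probability $e^{-cm\Delta}$, the error $h=\hat\psi-\psi$ satisfies $\|h\|^2\le m\Delta$ and
\[
\langle h,M^\oplus h\rangle\le\frac m2\big(\Theta+O(\eta)\Delta\big)\tr M\qquad\text{for all }M\succeq0 .
\]
\end{lemma}

\begin{proof}
We have $k\log k\le m\Delta/4$ and $k=o(m\Delta)$. Lemma \ref{agg} with $t=\eta^2m\Delta$ gives an estimate with squared error at most $2k\log k+O(\eta)m\Delta$. Let $\|h\|_\inj$ be the maximum of $\langle h,\xi_1\otimes\dots\otimes\xi_s\rangle$ over unit vectors $\xi_j$. Project the estimate onto the convex set of tensors within $\sqrt{\eta m\Delta}$ of the given copy in this norm. The noise has expected injective norm $O(\sqrt k)$, so this set contains $\psi$ except with probability $e^{-cm\Delta}$. The projection then does not increase the error, and $\|h\|_\inj^2\le4\eta m\Delta$.

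By linearity we may take $M=\xi\xi^{\mathsf T}$ with $\|\xi\|=1$. Let $M_j$ be this projection acting on factor $j$. Checking the joint eigenvalues, which are $0$ or $1$, gives
\[
M^\oplus\preceq(s-2)I+\sum_j\prod_{i\ne j}M_i .
\]
Hence $\langle h,M^\oplus h\rangle\le(s-2)\|h\|^2+s\|h\|_\inj^2$, which is the required bound.
\end{proof}

\begin{lemma}\label{dir}
Assume (I), let $\eta>0$ be a small constant, and put $w_{ab}=\mu_a-\mu_b$. From a copy of $\psi$ of precision $1-2\eta$ one can compute vectors $\hat w_{ab}$ with the following property. Except with probability $e^{-cm\Delta}$, there is a set $B\subset[k]$ with $|B|\le C\log n$ such that for all $a\ne b$
\[
\|w_{ab}\|^2-\|\hat w_{ab}-w_{ab}\|^2\ge\Delta-\frac\Theta2\big(\one_B(a)+\one_B(b)\big)-O(\sqrt\eta)\Delta .
\]
\end{lemma}

\begin{proof}
For $s\ge3$, use Lemma \ref{train} and take $\hat w_{ab}=\mu_a(\hat\psi)-\mu_b(\hat\psi)$. Let $B=\{a:\|\mu_a(h)\|^2>\eta\Delta\}$, so that $|B|\le s/\eta$. By \eqref{gram} with $M$ of rank one,
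\[
\|\mu_a(h)\|^2\le\Theta/2+O(\eta)\Delta,\qquad \|\mu_a(h)-\mu_b(h)\|^2\le\Theta+O(\eta)\Delta .
\]
The second bound handles $a,b\in B$. The triangle inequality handles the other pairs.

Let $s=2$. Put $q=2k/m$, $\gamma=\Delta/(\Delta+2q)$ and $N=\lceil1/\eta\rceil$. Then $q=O(\Delta)$, $\gamma$ is bounded away from $0$, and $\Theta=(1-\gamma)^2\Delta+2\gamma^2q$. Split the copy into three, of precisions $\eta$, $1-4\eta$ and $\eta$. Each event below fails with probability at most $e^{-cm\Delta}$, even after a union bound over $k^{O(N)}$ choices.

Lemma \ref{agg}, applied to the first copy, gives estimates $\hat\mu_a$ with $\sum_a\|\hat\mu_a-\mu_a\|^2\le C\Delta\log n$. Let $B_0=\{a:\|\hat\mu_a-\mu_a\|^2>\eta\Delta\}$. Form $B$ by adding to $B_0$, for each $a\in B_0$, the $N$ labels $b\notin B_0$ with smallest $\|w_{ab}\|$, or all such labels if there are fewer. Applying the maps $\mu_a(\cdot)$ to the second copy gives $\bar\mu_a=\mu_a+z_a$, where $\EE\|z_a\|^2=q/(1-4\eta)$ and $\EE\|z_a-z_b\|^2=2q/(1-4\eta)$. Each $z_a$ is an $O(m^{-1/2})$-Lipschitz function of standard noise.

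The candidates for $w_{ab}$ are
\[
\hat\mu_a-\hat\mu_b,\qquad \gamma(\bar\mu_a-\bar\mu_b),\qquad \gamma\bar\mu_a+(1-\gamma)\hat\nu-\hat\mu_b,\qquad \hat\mu_a-\gamma\bar\mu_b-(1-\gamma)\hat\nu,
\]
where $\hat\nu$ runs over all averages of $N$ of the vectors $\hat\mu_1,\dots,\hat\mu_k$. We claim that some candidate is within $\sqrt X+O(\sqrt{\eta\Delta})$ of $w_{ab}$, where
\[
X=(1-\gamma)^2(\|w_{ab}\|^2-\Delta)+\frac\Theta2\big(\one_B(a)+\one_B(b)\big).
\]
If $a,b\notin B_0$, take the first. If $a,b\in B$, take the second, whose error is $\gamma(z_a-z_b)-(1-\gamma)w_{ab}$, and use concentration. Otherwise, by symmetry, $a\in B_0$ and $b\notin B$. Let $\nu$ and $\hat\nu$ be the averages of the true and the estimated vectors over the labels $b_1,\dots,b_N$ added for $a$. Then
\[
\|\nu-\mu_a\|^2=\frac1N\sum_i\|w_{ab_i}\|^2-\frac1{2N^2}\sum_{i,j}\|w_{b_ib_j}\|^2\le\|w_{ab}\|^2-(1-\eta)\frac\Delta2 .
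\]
The error of the third candidate is within $2\sqrt{\eta\Delta}$ of $(1-\gamma)(\nu-\mu_a)+\gamma z_a$. Given the first copy, this vector has expected squared norm at most $X+O(\eta)\Delta$. Concentration proves the claim.

Let $\hat w_{ab}$ be the candidate nearest to the unbiased estimate of $w_{ab}$ from the third copy. The noise in that estimate has component at most $\sqrt{\eta\Delta}$ along every difference of two candidates. Expanding squares shows that $\|\hat w_{ab}-w_{ab}\|$ exceeds the error of the best candidate by at most $2\sqrt{\eta\Delta}$. Thus $\|\hat w_{ab}-w_{ab}\|^2\le(1+\sqrt\eta)X+O(\sqrt\eta)\Delta$. The lemma follows because $(1+\sqrt\eta)(1-\gamma)^2\le1$ for small $\eta$.
\end{proof}

\subsection{Three tests}

Put $T=(I-\Pi_x^{\otimes s})U_y^{\otimes s}$, $F=T^{\mathsf T}T=I-Q^{\otimes s}$ and $G=(I-Q)^\oplus$. The operators $F$ and $G$ commute, and $F\preceq G\preceq sF$. Given a tensor $g$ and a copy $\bK'$ of the signal with precision $t$ and fresh noise, define
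\[
Z(g)=\sqrt t\,\langle Tg,\bK'\rangle/\|Tg\| .
\]
If $Tg=0$, let $Z(g)$ be an independent standard Gaussian variable. Under $H_x$, $Z(g)$ is standard Gaussian whatever $g$ is. Under $H_y$, given $\psi$ and $g$, it is Gaussian with variance $1$ and mean
\begin{equation}\label{mean}
\sqrt t\,\langle g,F\psi\rangle/\sqrt{\langle g,Fg\rangle}.
\end{equation}

\begin{lemma}\label{weak}
In cases (I) and (II), $\err(x)\le Ce^{-cd\Delta}$ whenever $0<d\le Dm$.
\end{lemma}

\begin{proof}
Let $s\ge3$. Split $\bK$ into copies of precisions $1-2\eta$ and $2\eta$. Apply $(U_y^{\mathsf T})^{\otimes s}$ to the first and compute $\hat\psi$ as in Lemma \ref{train}. Under $H_y$, Lemma \ref{geo} and \eqref{slack} give, for small $\eta$ and except with probability $e^{-cm\Delta}$,
\[
\langle\psi,G\psi\rangle-\langle h,Gh\rangle\ge\frac m2\big(\Delta-\Theta-O(\eta)\Delta\big)\tau\ge cd\Delta .
\]
Take $g=F^+G\hat\psi$, where $F^+$ is the pseudoinverse. Then $\langle g,F\psi\rangle=\langle\hat\psi,G\psi\rangle$ and $\langle g,Fg\rangle\le s\langle\hat\psi,G\hat\psi\rangle$. By Lemma \ref{basic}(2), the mean \eqref{mean} for the second copy is at least $c\sqrt{d\Delta}$. Decide for $H_y$ when $Z(g)$ exceeds half this value. Since $m\ge d/D$ and $D$ is constant, the bound follows.

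Let $s=2$. Decide by the sign of $\langle\bK,\sM\bK\rangle$, where $\sM=\Pi_y^{\otimes2}-\Pi_x^{\otimes2}$. Under $H_y$ this statistic equals
\[
V+2\langle\bW,T\psi\rangle+\langle\bW,\sM\bW\rangle,\qquad V=\|T\psi\|^2\ge m\Delta\tau/4 .
\]
Here $\tr\sM=0$, $\|\sM\|_\op\le1$, and $\|\sM\|^2\le4k\tau=O(V)$. By Lemma \ref{basic}(3), the statistic is positive except with probability $2e^{-cV}$. The hypothesis $H_x$ is symmetric.
\end{proof}

\begin{lemma}\label{local}
In case (I) there is a constant $\delta_0>0$ such that $\sum_{x:\,0<d\le\delta_0m}\err(x)\to0$.
\end{lemma}

\begin{proof}
Fix a small $\eta$ and let $\delta_0\le\eta^2/s$. Let $\sV$ be the set of moved vertices. Average the entries with no index in $\sV$ over blocks, adding noise to equalize variances. Under either hypothesis this gives a copy of $\psi$ of precision $1-\eta$. Split it into a copy of precision $1-2\eta$, used in Lemma \ref{dir}, and a copy $\Psi$ of precision $\eta$. The joint law of $\psi$, $(\hat w_{ab})$ and $B$ depends neither on $x$ nor on the hypothesis.

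For $v\in\sV$, use in the same way the entries with one index equal to $v$ and the others outside $\sV$. They give a copy $Y_v$, of precision $1-\eta$, of $\mu_{y(v)}$ under $H_y$ and of $\mu_{x(v)}$ under $H_x$. All these copies have independent noise. Write $w_v=w_{y(v)x(v)}$ and $\hat w_v=\hat w_{y(v)x(v)}$, and decide by the sign of
\[
\sum_{v\in\sV}\Big\langle\hat w_v,\ Y_v-\tfrac12\big(\mu_{y(v)}(\Psi)+\mu_{x(v)}(\Psi)\big)\Big\rangle .
\]
Given $\psi$ and $(\hat w_{ab})$, this is Gaussian with mean $\pm\frac12\sum_v\langle\hat w_v,w_v\rangle$. For every $h$ we have $\sum_{v\in\sV}\|\mu_{y(v)}(h)\|^2\le s\delta_0\|h\|^2$, and likewise for $x$. So the variance is at most $(1+O(\eta))\sum_v\|\hat w_v\|^2$.

The maps $x$ and $y$ take each label equally often on $\sV$. On the event of Lemma \ref{dir}, Lemma \ref{basic}(2) therefore bounds the conditional error probability by
\[
\prod_{v\in\sV}\omega_v,\qquad \omega_v=\exp\Big(-\tfrac18\big[\Delta-\Theta\one_B(y(v))-O(\sqrt\eta)\Delta\big]\Big).
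\]
By \eqref{slack}, $\sum_{v\in[n]}\omega_v\le(1+|B|)n^{-c}=o(1)$. Each set $\sV$ comes from at most $d!$ assignments, so the sum of the products over $x$ is at most $\sum_{d\ge2}(\sum_v\omega_v)^d=o(1)$. The exceptional event contributes at most $2n^{\delta_0m+1}e^{-cm\Delta}$, where $c$ does not depend on $\delta_0$. This tends to $0$ for small $\delta_0$.
\end{proof}

\begin{lemma}\label{spread}
Assume (I). Put $\ell=\log n$ and define $d^\circ$ using $\delta=\ell^{-17}$. Uniformly over $x$ with $d\le\ell^2m$,
\[
\err(x)\le4\exp\big(-d^\circ\Delta/8+O(m\Delta/\ell)\big).
\]
\end{lemma}

\begin{proof}
Split $\bK$ into copies of precisions $\ell^{-3}$ and $1-\ell^{-3}$. Apply $(U_y^{\mathsf T})^{\otimes s}$ and Lemma \ref{agg} to the first. Since $\log k!\le\ell^2m\Delta$, under $H_y$ the error $h=\hat\psi-\psi$ satisfies $\|h\|^2\le\ell^6m\Delta$, except with probability $e^{-\ell^2m\Delta}\le e^{-d\Delta}$.

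Let $J$ be the spectral projection of $F$ for the interval $[0,\ell^{-7}]$. Put $\theta=d^\circ\Delta-Cm\Delta/\ell$ with $C$ large; we may assume $\theta>0$. We claim that on this event, for $F'=F$ or for $F'=FJ$,
\begin{equation}\label{claim}
\langle\psi,F'\psi\rangle-\langle h,F'h\rangle\ge\theta .
\end{equation}
If $\langle\psi,F\psi\rangle\ge2\ell^6m\Delta$, take $F'=F$. Otherwise let $N=\lceil\ell^{14}\rceil$. If $q_j\in[0,1]$ and $f=1-\prod_jq_j$, then $\frac1N\sum_j(1-q_j^N)\le\min\{f/(1-f),s/N\}$. Hence
\[
\frac1N(I-Q^N)^\oplus\preceq\frac{FJ}{1-\ell^{-7}}+\frac{s\ell^7}NF .
\]
Keeping only light labels in Lemma \ref{geo}(1)--(3), we obtain
\[
\frac1N\langle\psi,(I-Q^N)^\oplus\psi\rangle\ge(1-2\delta)^{N+1}d^\circ\Delta=d^\circ\Delta-O(m\Delta/\ell).
\]
Thus $\langle\psi,FJ\psi\rangle\ge d^\circ\Delta-O(m\Delta/\ell)$. Also $\langle h,FJh\rangle\le m\Delta/\ell$. This proves \eqref{claim}.

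By \eqref{mean} and Lemma \ref{basic}(2), one of $Z(\hat\psi)$ and $Z(J\hat\psi)$, computed from the second copy, has mean at least $\sqrt{(1-\ell^{-3})\theta}$. Decide for $H_y$ if either statistic exceeds half this value. The two error probabilities add up to at most $3e^{-(1-\ell^{-3})\theta/8}+e^{-d\Delta}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{upper} in cases (I) and (II).}
In case (II), \eqref{goal} follows from Lemmas \ref{weak} and \ref{count}(1). In case (I), Lemma \ref{local} leaves the range $\delta_0m<d\le Dm$. There, take the geometric mean of the bounds in Lemmas \ref{spread} and \ref{weak}, with weights $1/(1+\epsilon)$ and $\epsilon/(1+\epsilon)$. It gives
\[
\err(x)\le Cn^{-d^\circ}e^{-cd\Delta}.
\]
By Lemma \ref{count}(3), at most $n^{d^\circ}e^{O(d\log\log n)}$ assignments have given values of $d$ and $d^\circ$. Summing proves \eqref{goal}. \hfill$\Box$

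\section{Community Detection on Graphs with Many Communities}\label{many}

In this section we first identify all communities outside a set of $n^{1/2+o(1)}$ vertices, and then partition that set.

\medskip
\noindent\textbf{Proof of Theorem \ref{upper} in case (III).}
Put $R=\sqrt{n\log n}$. In case (III), $k/(m\log n)\to\infty$, so
\begin{equation}\label{scales}
m\log n=o(R),\qquad R=o(k),\qquad m\Delta=(4+4\epsilon+o(1))R .
\end{equation}
It suffices to construct some estimator that succeeds with high probability. Split $\bK_y$ into copies $\bK_1,\bK_2,\bK_3$ of precisions $\eta,\eta,1-2\eta$. Lemma \ref{global}, applied to $\sqrt\eta\,\phi$, produces from $\bK_1$ an assignment $y_1$ with $\EE L(y_1,y)=O(k\log n)$.

For a matrix $A$, let $r_v(A)\in\RR^{2n}$ be row $v$ followed by column $v$. The vector $r_v(\bA_y)$ depends only on the community of $v$; call it the center of that community. Distinct centers are at least $\sqrt\Delta$ apart, and so are the $k$ estimated centers $r_v(\bA_{y_1})$. Call a true community \emph{good} if its center is within $\sqrt\Delta/10$ of an estimated center, and \emph{bad} otherwise. Since $\sum_v\|r_v(\bA_y)-r_v(\bA_{y_1})\|^2=2L(y_1,y)$, the expected number of vertices in bad communities is $O(k\log n/\Delta)=O(R)$.

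Let $\|z\|_*$ be the maximum of $|\langle z,u\rangle|$ over unit vectors $u$ parallel to a difference of two estimated centers. With high probability, for all $v$,
\[
\|r_v(\bK_2)-r_v(\bA_y)\|_*=O(\sqrt{\log n})\le\sqrt\Delta/20 .
\]
Join $u$ and $v$ when $\|r_u(\bK_2)-r_v(\bK_2)\|_*\le\sqrt\Delta/10$. Every community is then a clique, and joined vertices have centers within $\sqrt\Delta/5$ in $\|\cdot\|_*$. The centers of two good communities are near distinct estimated centers, so they are at least $4\sqrt\Delta/5$ apart in $\|\cdot\|_*$. Thus no two good communities are joined, and each bad community is joined to at most one good one.

The components with exactly $m$ vertices are true communities. The remaining vertices form a union $\sV$ of true communities, at least half of which are bad. With high probability $|\sV|\le n_1$, where $n_1/R\to\infty$ so slowly that $n_1=o(k)$ and $\log n_1\sim\frac12\log n$.

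Condition on $y,\bK_1,\bK_2$ satisfying these conclusions, and assume $\sV\ne\emptyset$. Only assignments $x$ that agree with $y$ outside $\sV$ remain to be considered. Let $\Pi$ be the projection onto the vectors that are constant on each identified community and arbitrary on $\sV$. Its rank is $\kappa=(1+o(1))k$. For a symmetric matrix $M$, put $M^\sharp=M\otimes\Pi+\Pi\otimes M$. Choose the remaining partition that maximizes $\langle\bK_3,\Pi_x^\sharp\bK_3\rangle$.

Rescale $\bK_3$ to $\bA+\bW$, with $\bA=\sqrt{1-2\eta}\,\bA_y$, and put $\sN(M)=\langle\bW,M^\sharp\bW\rangle$. The score of $y$ minus that of $x$ is
\begin{equation}\label{score}
V+2\langle\bW,(I-\Pi_x)\bA+\bA(I-\Pi_x)\rangle-\sN(\Pi_x-\Pi_y),
\end{equation}
where, by Lemma \ref{geo}(3),
\[
V=\|(I-\Pi_x)\bA\|^2+\|\bA(I-\Pi_x)\|^2\ge(1-2\eta)m\Delta\tau/2 .
\]
The middle term has variance at most $8V$, and $V/(d\log n)\to\infty$ uniformly. By Lemma \ref{count}(1), with high probability this term is at least $-\eta V$ for all $x$.

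If $M$ has zero diagonal and is supported on $\sV\times\sV$, then $\tr M^\sharp=0$ and $\|M^\sharp\|^2=2\kappa\|M\|^2$. Lemma \ref{basic}(3) gives
\begin{equation}\label{tail}
\Pr\big(\sN(M)>\sqrt{8\kappa t}\,\|M\|+4t\|M\|_\op\big)\le e^{-t}.
\end{equation}
Let $J_S$ have entries $1/m$ at the off-diagonal positions of $S\times S$, and $0$ elsewhere. For aligned $x$, write $S_a=x^{-1}(a)$ and $C_a=y^{-1}(a)$, so that $\Pi_x-\Pi_y=\sum_a(J_{S_a}-J_{C_a})$. Define light labels using a small constant $\delta$. We apply \eqref{tail} three times, using \eqref{scales} and applying Lemma \ref{count} inside $\sV$. Each conclusion holds uniformly with high probability.

First take $t=2m$. Every subset $S'$ of a community in $\sV$ satisfies $|\sN(J_{S'})|\le o(R)|S'|/m$.

Next, for an $m$-set $S\subset\sV$, the matrix $J_S-\sum_aJ_{S\cap C_a}$ has squared norm $\tau(S)$ and operator norm at most $1$. Take $t=m\tau(S)\log n_1+2m$ and use Lemma \ref{count}(2). Together with the first bound, this gives
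\[
\sN(J_S)\le2\tau(S)R+o(R).
\]

Finally let $M^\circ=\sum_{a\ \mathrm{light}}(J_{S_a}-J_{C_a})$. It has at most $4md^\circ$ nonzero entries, each equal to $\pm1/m$, and $\|M^\circ\|_\op\le2$. Take $t=d^\circ\log n_1+d\sqrt{\log n}$ and use Lemma \ref{count}(3). This gives
\[
\sN(M^\circ)\le4d^\circ R/m+o(dR/m).
\]

There are at most $\tau/\delta$ heavy labels, $d\le m\tau$, and
\[
\tau=\sum_a\tau(S_a)\ge\sum_{a\ \mathrm{heavy}}\tau(S_a)+2(1-\delta)d^\circ/m .
\]
The three bounds therefore give $\sN(\Pi_x-\Pi_y)\le(2/(1-\delta)+o(1))\tau R$. By \eqref{scales}, for small $\eta$ and $\delta$ the difference \eqref{score} is positive whenever $\sP(x)\ne\sP(y)$. \hfill$\Box$

\section{Examples Attaining the Threshold}\label{ex}

In this section we prove Theorem \ref{lower} with one example for each term of $\Delta^*$. Three of the examples use the following version of the exchange argument of \cite{KBG,Li}.

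\begin{lemma}\label{swap}
Let $r\ge2$, $m_1\to\infty$ and $n_1=rm_1$. Let $z$ be uniform among the maps $[n_1]\to[r]$ with classes of size $m_1$. We observe $V_v=\nu_{z(v)}+Z_v$ for $v\in[n_1]$, with independent standard Gaussian noise $Z_v$. We also observe a variable $Y$ that is independent of $(Z_v)$ given $z$. Assume:
\begin{enumerate}
\item the known vectors $\nu_a$ satisfy $\max_a\|\nu_a-be_a\|=o(b)$ for some orthonormal vectors $e_a$, where $b^2/\log n_1$ stays in a compact subset of $(0,4)$;
\item exchanging the labels of two vertices changes the law of $Y$ by $o(1)$ in total variation, uniformly.
\end{enumerate}
Then every estimator equals $\sP(z)$ with probability $o(1)$.
\end{lemma}

\begin{proof}
Choose a constant $c_1>1/2$ so close to $1/2$ that $p=\Pr(N(0,1)>c_1b)$ satisfies $n_1p^2\to\infty$. Call a pair $\{u,v\}$ with $z(u)=a\ne a'=z(v)$ \emph{reversed} if
\[
\langle Z_u,e_{a'}\rangle,\quad-\langle Z_u,e_a\rangle,\quad\langle Z_v,e_a\rangle,\quad-\langle Z_v,e_{a'}\rangle
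\]
all exceed $c_1b$. The number $X$ of reversed pairs has $\EE X\ge n_1^2p^4/4$. Disjoint pairs are independent, and two overlapping pairs involve at least six independent variables. Hence $\mathrm{Var}X\le\EE X+n_1^3p^6=o((\EE X)^2)$, and $X\to\infty$ in probability.

With high probability $\max_{v,a}|\langle Z_v,\nu_a-be_a\rangle|=o(b^2)$. Exchanging a reversed pair then raises the log-likelihood of $(V_v)$ by
\[
\langle Z_u-Z_v,\nu_{a'}-\nu_a\rangle-\|\nu_a-\nu_{a'}\|^2\ge(4c_1-2-o(1))b^2>0 .
\]
Fix $N$, and select $N$ reversed pairs without looking at $Y$. By (2), with high probability each of these exchanges multiplies the likelihood of $Y$ by at least $1/2$. The posterior mass of the true $z$ is then at most $2/N$. So its expectation tends to $0$. Writing $(p_{z'})$ for the posterior, this expectation is $\EE\sum_{z'}p_{z'}^2\ge(\EE\max_{z'}p_{z'})^2$. Thus every estimator finds $z$ with probability $o(1)$.

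Given $\sP(z)$, label each block by the vector $\nu_a$ nearest to its average. This finds $z$ except with probability $r^2e^{-m_1b^2/5}=o(1)$. Hence $\sP(z)$ is also found with probability $o(1)$.
\end{proof}

To check (2) we use Pinsker's inequality and the following formula. Suppose $Y$ consists of $p$ independent $N(0,I+t\Pi)$ vectors, where $\Pi$ is a projection. Replacing $\Pi$ by a projection $\Pi'$ of the same rank gives relative entropy
\begin{equation}\label{kl}
\frac{pt^2}{4(1+t)}\|\Pi-\Pi'\|^2 .
\end{equation}

In Examples \ref{e1}, \ref{e3} and \ref{e4}, the labels are divided into \emph{probes} and \emph{anchors}. For every anchor $a$ we take $\phi(a,\dots,a)$ so large that the minimum in \eqref{sep} is attained by two probes. Unspecified values of $\phi$ are $0$. The large value is the same for all anchors. We may give the estimator extra information, since this can only help it. We write $z$ for the restriction of $y$ to the probe vertices.

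\subsection{The two logarithmic terms}

\begin{example}[the term $8\log n$]\label{e1}
Let $k\ge4$, and let the probes be $1,\dots,r$, where $r=\lfloor k/2\rfloor$. Put $b^2=4(1-\epsilon)\log n$ and
\[
\phi(a_1,\dots,a_s)=b\,(mn^{s-2})^{-1/2}\qquad\text{if }a_1\le r\text{ and }a_2=a_1+r .
\]
Then $\Delta(\phi)=2b^2=8(1-\epsilon)\log n$. Reveal the labels of all anchor vertices. For a probe vertex $v$ and $a\in[r]$, take the normalized sum of the entries with first index $v$ and second index in community $a+r$. These sums are sufficient for $z$, and they form vectors $V_v=be_{z(v)}+Z_v$. As $rm\ge n/3$, Lemma \ref{swap} shows that recovery has probability $o(1)$.
\end{example}

\begin{example}[the term $4s\log k$]\label{e2}
Let $\phi$ be the multiple of $\one\{a_1=\dots=a_s\}$ with $\Delta(\phi)=4s(1-\epsilon)\log k$. Then $\bA_y$ depends only on $\sP(y)$, and $\|\bA_y\|^2=n\Delta(\phi)/(2s)=2(1-\epsilon)n\log k$. The number of partitions is $M=n!/((m!)^kk!)=k^{(1-o(1))n}$. The log-likelihood ratio of the true partition against pure noise is Gaussian with mean $\|\bA_y\|^2/2$ and variance $\|\bA_y\|^2$. It exceeds $t=(1-\epsilon/2)n\log k$ with probability $o(1)$. Changing measure to pure noise shows that any estimator succeeds with probability at most $o(1)+e^t/M=o(1)$.
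\end{example}

\subsection{Hiding the separation in a graph matching problem}

We use the following result.

\begin{theorem}[{\cite[Theorem 1]{WXY}}]\label{wxy}
Let $\Gamma$ and $\Gamma'$ be independent symmetric $N\times N$ matrices with zero diagonal and independent standard Gaussian entries above it. Let $\Gamma^\pi$ be $\Gamma$ with rows and columns permuted by an independent uniform permutation $\pi$. If $\varrho^2\le(4-c)(\log N)/N$ for a constant $c>0$, then the total variation distance between the laws of $(\Gamma,\varrho\Gamma^\pi+\sqrt{1-\varrho^2}\,\Gamma')$ and $(\Gamma,\Gamma')$ tends to $0$ as $N\to\infty$.
\end{theorem}

\begin{example}[the third term of \eqref{ds}]\label{e3}
The probes are $1$ and $2$, with signs $\chi(1)=1$ and $\chi(2)=-1$. Put $\nu^2=2(1-\epsilon)\log m$ and
\[
\phi(a_1,\dots,a_s)=\nu(2m)^{-(s-1)/2}\chi(a_1)\qquad\text{if all }a_j\text{ are probes}.
\]
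These entries contribute $4\nu^2=8(1-\epsilon)\log m$ to the separation. Once the set of probe vertices is revealed, their sufficient statistics are $\nu\chi(z(v))+Z_v$. Appending an independent $N(\nu,1)$ coordinate gives the orthogonal centers $(\pm\nu,\nu)$, so condition (1) of Lemma \ref{swap} holds with $r=2$ and $b^2=2\nu^2$. For bounded $k$ and any $s\ge2$ we stop here: $\Delta(\phi)=(1-\epsilon-o(1))\Delta^*$, and recovery has probability $o(1)$.

Now let $s\ge3$ and $k\to\infty$. Put $N=k-2$ and $\rho^2=4(1-\epsilon)(\log N)/N$. Take $\Gamma$ as in Theorem \ref{wxy}, indexed by the anchors. If $a_1,\dots,a_{s-2}$ are probes and $a,a'$ are distinct anchors, set
\[
\phi(a_1,\dots,a_{s-2},a,a')=\frac{\rho\,\Gamma_{aa'}}{\sqrt2\,m}\prod_{j=1}^{s-2}\frac{\chi(a_j)}{\sqrt{2m}} .
\]
Each of the first $s-2$ positions adds $\frac2m\rho^2\sum_{a<a'}\Gamma_{aa'}^2$ to the separation. With high probability over $\Gamma$,
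\[
\Delta(\phi)=(1-\epsilon+o(1))\Big(8\log m+4(s-2)\frac km\log k\Big).
\]

Reveal the anchor communities without their labels. Those labels form a uniform permutation $\pi$, independent of $z$. Let $u_z=(\chi\circ z/\sqrt{2m})^{\otimes(s-2)}$, a unit vector. For each unordered pair $\{i,j\}$ of anchor communities, sum over the $2m^2$ choices of the last two indices and normalize. This gives the remaining sufficient statistics,
\[
Y_{ij}=\rho\,\Gamma^\pi_{ij}\,u_z+Z_{ij}.
\]
Given $z$, the components orthogonal to $u_z$ are independent noise. The components along $u_z$, divided by $\sqrt{1+\rho^2}$, are as in Theorem \ref{wxy} with $\varrho^2=\rho^2/(1+\rho^2)$. So the joint law of $\Gamma$, $z$ and the data is within $o(1)$ in total variation of a second law. Under that law, $\Gamma$ is independent of everything else, and given $z$ the $Y_{ij}$ are independent $N(0,I+\rho^2u_zu_z^{\mathsf T})$ vectors.

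If $z'$ differs from $z$ by one exchange, then $\langle u_z,u_{z'}\rangle=(1-2/m)^{s-2}$. Hence \eqref{kl} is $O(N^2\rho^4/m)=O((\log^2n)/m)=o(1)$, and Lemma \ref{swap} applies. The best success probability of an estimator that knows $\Gamma$, averaged over $\Gamma$, is $o(1)$. By Markov's inequality, some deterministic $\Gamma$ gives both the stated separation and success probability $o(1)$.
\end{example}

\subsection{Hiding the centers of many communities}

\begin{example}[the term $\Delta_2$]\label{e4}
Let $s=2$ and $k\ge2m\log n$, which is the range where $\Delta^*=\Delta_2$. Put
\[
\Delta=(1-\epsilon)\Delta_2,\qquad \rho^2=\frac{m\Delta}{4k},\qquad r=\lceil2/\rho^2\rceil,\qquad p=2(k-r).
\]
Then $\rho^2\le1$, $r\rho^2\le3$, $r=o(k)$, and $rm$ is of order $\sqrt{n/\log n}$. Take $r$ probes. For each probe $a$ and anchor $a'$, let $\phi(a,a')$ and $\phi(a',a)$ be $\rho/m$ times independent standard Gaussian variables. Denote the collection of these variables by $\Gamma$. With high probability, $\Delta(\phi)=(1+o(1))2p\rho^2/m=(1+o(1))\Delta$.

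Reveal the anchor communities without their labels. For a probe vertex $v$, the normalized sums of its row and of its column over each anchor community form a vector $X_v=\xi_{z(v)}+Z_v\in\RR^p$. These vectors are sufficient. The centers $\xi_a$ list the entries of $\rho\Gamma/\sqrt m$, with the anchors in a uniformly random order.

Given $z$, the vectors $X_v$ are determined by their class averages and by independent noise. The class averages, multiplied by $\sqrt{m/(1+\rho^2)}$, are related to $\Gamma$ as in Lemma \ref{data}. There is one vector of dimension $2r$ for each anchor, and $\varrho^2=\rho^2/(1+\rho^2)\le1/2$. The second moment in that lemma is at most $\exp(2(1+\rho^2)^{2r})\le\exp(2e^6)$. By the Cauchy--Schwarz inequality, it suffices to show that recovery has probability $o(1)$ when the $\xi_a$ are independent $N(0,\rho^2I/m)$ vectors, independent of $\Gamma$.

In that model, reveal the labels of all but $m_1=\lfloor m/\log^2n\rfloor$ random vertices of each probe. Given the revealed labels and vectors, $\xi_a=\hat\xi_a+g_a$, where the $g_a$ are independent $N(0,\sigma^2I)$ vectors and $\sigma^2\le\rho^2/m$. The posterior means $\hat\xi_a$ are independent $N(0,b^2I/p)$ vectors, where
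\[
b^2=(1+o(1))\frac{p\rho^4}{m(1+\rho^2)}=(1+o(1))\frac{\Delta^2}{2(\Delta+4k/m)} .
\]
As $n_1=rm_1=n^{1/2+o(1)}$, the ratio $b^2/\log n_1$ lies between $4(1-\epsilon)^2-o(1)$ and $4(1-\epsilon)+o(1)$.

Since $r=o(p)$, with high probability all singular values of the matrix $(\hat\xi_1,\dots,\hat\xi_r)$ are $(1+o(1))b$. Its polar decomposition gives orthonormal $e_a$ with $\max_a\|\hat\xi_a-be_a\|=o(b)$. Reveal also the projections of the $g_a$ on the span $S$ of the $\hat\xi_a$. With high probability their squared norms are all $O((r+\log n)\rho^2/m)=o(1)$. The projections $V_v$ of the unrevealed $X_v$ on $S$ now satisfy condition (1) of Lemma \ref{swap}.

Let $Y$ consist of the projections on $S^\perp$. Read coordinate by coordinate, it consists of $p-r$ independent $N(0,I+m_1\sigma^2\Pi)$ vectors, where $\Pi$ projects onto the vectors that are constant on each unrevealed class. One exchange gives $\|\Pi-\Pi'\|^2\le8/m_1$. Hence \eqref{kl} is at most $2pm_1\rho^4/m^2=O(b^2m_1/m)=o(1)$. Lemma \ref{swap} applies, and we fix $\Gamma$ as in Example \ref{e3}.
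\end{example}

\noindent\textbf{Proof of Theorem \ref{lower}.}
By passing to subsequences, we may assume that $k$ is bounded or tends to infinity, and that one fixed term attains the maximum defining $\Delta^*$. For bounded $k$, use the first part of Example \ref{e3}. Otherwise use the example for that term. In every case $\Delta(\phi)\ge(1-\epsilon-o(1))\Delta^*$, and recovery has probability $o(1)$. Apply this with $\epsilon/2$ in place of $\epsilon$. \hfill$\Box$

\appendix

\section{Lemmas on Gaussian Vectors}\label{app}

\begin{lemma}\label{basic}
\begin{enumerate}
\item From a copy of precision $t=\sum_it_i$ one can simulate copies of precisions $t_i$ with independent noise.
\item If $M\succeq0$ and $\langle w,Mw\rangle-\langle\hat w-w,M(\hat w-w)\rangle\ge\theta>0$, then $\langle\hat w,M\hat w\rangle>0$ and $\langle\hat w,Mw\rangle\ge\sqrt{\theta\langle\hat w,M\hat w\rangle}$.
\item If $Z$ is standard Gaussian and $M$ is symmetric with trace $0$, then
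\[
\Pr\big(\langle Z,MZ\rangle>2\sqrt t\,\|M\|+2t\|M\|_\op\big)\le e^{-t}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $X$ be a copy of $w$. A Brownian bridge from $0$ to $tX$ over $[0,t]$ has the law of Brownian motion with drift $w$. Take its increments. (2) The hypothesis reads $2\langle\hat w,Mw\rangle\ge\theta+\langle\hat w,M\hat w\rangle$. (3) This is \cite[Example 2.12]{BLM}, in a basis in which $M$ has zero diagonal.
\end{proof}

The next estimator is a continuous-time form of the progressive mixture estimator; see \cite{YB}. The leading constant $2$ is what we need.

\begin{lemma}\label{agg}
Let $\sO$ be a finite set of vectors. From a copy of precision $1$ of $\psi\in\sO$ one can compute a randomized estimate $\hat\psi$ such that, for all $\psi\in\sO$, $t>0$ and $\eta\in(0,1)$,
\[
\Pr\Big(\|\hat\psi-\psi\|^2>\frac{2(\log|\sO|+t/\eta)}{1-\eta}\Big)\le e^{-t}.
\]
\end{lemma}

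\begin{proof}
Use a Brownian bridge to simulate $X_u=u\psi+B_u$ for $0\le u\le1$, where $B$ is Brownian motion. Let $\pi_u$ be the probability measure on $\sO$ with weights proportional to $\exp(\langle X_u,w\rangle-u\|w\|^2/2)$, $w\in\sO$. Let $a_u$ be its mean, and set $\hat\psi=\int_0^1a_u\,du$. Then $\|\hat\psi-\psi\|^2\le V:=\int_0^1\|\psi-a_u\|^2du$. With $M=\int_0^1\langle\psi-a_u,dB_u\rangle$, It\^o's formula gives
\[
M+V/2=\log\pi_1(\psi)-\log\pi_0(\psi)\le\log|\sO| .
\]
The integrand is bounded, so $\EE e^{-\eta M-\eta^2V/2}=1$. Hence $\EE e^{\eta(1-\eta)V/2}\le|\sO|^\eta$. Apply Markov's inequality.
\end{proof}

The last lemma uses the cycle expansion of the second moment, as in \cite{WXY,KN,EH}.

\begin{lemma}\label{data}
Let $G_i,G_i'$, for $i\in[N]$, be independent standard Gaussian vectors in $\RR^q$. Let $\pi$ be an independent uniform permutation, and let $\varrho^2\le1/2$. Let $\Lambda$ be the density of the law of $(G_i,\varrho G_{\pi(i)}+\sqrt{1-\varrho^2}\,G_i')_{i\in[N]}$ with respect to that of $(G_i,G_i')_{i\in[N]}$. Under the latter law,
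\[
\EE\Lambda^2\le\exp\big(2(1-\varrho^2)^{-q}\big).
\]
\end{lemma}

\begin{proof}
By Mehler's formula, the relative density of one correlated pair is $\sum_\alpha\varrho^{|\alpha|}H_\alpha(g)H_\alpha(g')$, where $H_\alpha$, $\alpha\in\{0,1,\dots\}^q$, are the orthonormal Hermite polynomials. Orthonormality gives
\[
\EE\Lambda^2=\EE_\pi\prod_{C\text{ a cycle of }\pi}\ \sum_\alpha\varrho^{2|\alpha||C|}.
\]
By the cycle index formula, this is the coefficient of $t^N$ in $\prod_\alpha(1-t\varrho^{2|\alpha|})^{-1}$. The factor with $\alpha=0$ is $(1-t)^{-1}$. So the coefficient is at most
\[
\prod_{\alpha\ne0}(1-\varrho^{2|\alpha|})^{-1}\le\exp\Big(2\sum_\alpha\varrho^{2|\alpha|}\Big)=\exp\big(2(1-\varrho^2)^{-q}\big).\qedhere
\]
\end{proof}

\end{document}
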